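# THE SIZE OF APPROXIMATE SEMIDEFINITE DESCRIPTIONS OF CYCLIC CORNER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The master corner polyhedron of a cyclic group of order $n$ has a linear formulation of size $O(n^2)$. We prove that, for fixed $0<\varepsilon<1$ and large $n$, every linear or semidefinite relaxation of size $n^{2-\varepsilon}$ underestimates the optimum, for some non-negative costs, by a factor greater than $\min\{n^{\delta},q/2\}$. Here $\delta=\varepsilon/10^7$, and $q$ is the order of the right-hand side. For right-hand sides of order $n$, we also find corner polyhedra with at most $n^\varepsilon$ columns for which size $n^{1-\varepsilon}$ loses a power of $n$. Finally, for subadditive functions with a suitable fixed bound on their slopes, Gomory–Johnson interpolation has the best possible exponent of size against accuracy, even among semidefinite schemes.

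## INTRODUCTION

**A.** One row of a simplex tableau, read modulo 1, gives the problem $P(U,u_0)$:

$$\sum_{u\in U}u\,t(u)=u_0,\qquad t(u)\ge 0\text{ and integer},$$

with addition in $I=\mathbb R/\mathbb Z$. For rational data, $U$ and $u_0\ne0$ lie in a cyclic group $G_n=\{0,\frac1n,\dots,\frac{n-1}n\}$. The convex hull of the solutions is a corner polyhedron. The master problem $P(G_n,u_0)$ has $U=G_n-\{0\}$.

Two exact descriptions go back to Gomory [10]. The solutions are paths in a graph with $n|U|$ arcs. Dually, the minimal valid inequalities of the master problem are subadditive functions, and are cut out by $O(n^2)$ linear constraints.

Since $n$ is usually very large, Gomory and Johnson [11] proposed to compute inequalities for small groups and carry them to other problems by interpolation. Behind this proposal lies a general question. Can a description much smaller than the exact ones retain a useful part of the bound given by the corner polyhedron?

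We allow any relaxation, and any family of cuts, that a linear or semidefinite program can describe. Extra variables and arbitrary real coefficients are permitted. The description may depend on $U$ and $u_0$, but not on the costs. For fixed small $\varepsilon>0$ and large $n$ we prove the following.

1. For the master problem with $u_0$ of order $q$, size $n^{2-\varepsilon}$ loses a factor greater than $\min\{n^{\varepsilon/10^7},q/2\}$ on some cost vector. So for prime $n$, size $O(n^2)$ gives the exact optimum, while saving any fixed power of $n$ costs a power of $n$ in the bound.
2. For $u_0$ of order $n$, there is a problem with at most $n^\varepsilon$ columns for which size $n^{1-\varepsilon}$ loses a factor greater than $n^{\delta(\varepsilon)}$, where $\delta(\varepsilon)>0$.
3. On the whole circle, interpolation approximates the subadditive valid inequalities with slopes at most $2/u_0$ (for $0<u_0\le\frac12$) to accuracy $a$ with $O(a^{-2})$ constraints. Every semidefinite scheme needs size $a^{-2+o(1)}$.

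These results are unconditional, but they concern the worst case, and the exponents of the loss are small. They do not cover algorithms that choose their cuts after seeing the costs. Results 1 and 2 show that the size $n|U|$ is essentially necessary at the two ends of the range of $|U|$. We do not prove this for the range in between.

The link between formulations and factorizations is due to Yannakakis [19]. It was extended to semidefinite programs in [9, 12] and to approximations in [5]. The closest earlier method is that of Lee, Raghavendra and Steurer [15], and our Section II is a variant of their argument with pseudo-densities and low-degree squares. Their theorem fixes the semidefinite rank of a pattern matrix only up to a constant factor in the exponent, which is too coarse to distinguish $n$ from $n^2$. Exponential bounds for other problems have recently been obtained in [14, 20]. For linear formulations, [16] gives superpolynomial bounds for knapsack polytopes, and [21] gives a near-cubic bound for spanning trees. Conditional bounds on running time that resemble results 1 and 2 appear in [7] and [1]. We know of no earlier superlinear bound for semidefinite formulations of the master polyhedron.

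**B. The Arrangement of the Paper**

In Section I we reduce the question to a matrix attached to a *selection problem*. In Section II we bound the semidefinite rank of such a matrix when it contains a suitable pattern.

Section III treats the master problem. An example from fast matrix multiplication supplies a pattern with slightly more than linearly many additive triples. The main step is to amplify this slight excess to a nearly quadratic bound, by hashing the matrices of a factorization.

Section IV treats problems with few columns, and Section V treats interpolation.

## I. Formulations and Selection Problems

### I.A. Definitions

A set has *size at most $r$* if it is an affine image of a set $\{z: A_0+\sum z_iA_i\succeq0\}$, where the $A_i$ are symmetric $r\times r$ matrices. A projection of a polyhedron defined by $r$ inequalities has size at most $r$. Adding linear equations does not increase size.

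For costs $c\ge0$, let $\operatorname{opt}(c)$ be the least cost of a solution of $P(U,u_0)$.

- A *relaxation* is a set $K\subset\mathbb R^U$ containing all solutions. It *loses at most $\rho$* if $c\cdot t\ge\operatorname{opt}(c)/\rho$ for all $t\in K$ and all $c\ge0$.
- A *family of cuts* is a set of vectors $\pi$, each satisfying $\pi\cdot t\ge1$ for all solutions $t$. It *loses at most $\rho$* if, whenever $c\ge0$ and $\operatorname{opt}(c)>0$, some member satisfies $\pi\le\rho c/\operatorname{opt}(c)$. That member proves the bound $\operatorname{opt}(c)/\rho$.

Otherwise the relaxation or family *loses more than $\rho$*.

The *semidefinite rank* $\operatorname{rk}M$ of a non-negative matrix is the least $r$ for which $M_{ij}=\operatorname{Tr}(A_iB_j)$ with positive semidefinite $r\times r$ matrices $A_i,B_j$. It is subadditive, and it is 1 for a non-negative matrix of rank one. We write $\|\cdot\|$ for the operator norm of a matrix.

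**Lemma I.1** ([9, 12]) Let the points $p_j$ lie in a set of size at most $r$, and let the affine functions $\ell_i$ be non-negative on that set. Then $\operatorname{rk}(\ell_i(p_j))\le r+1$.

Proof: Pull everything back to the set $\{z:A(z)\succeq0\}$. Restrict $z$ to the affine hull of this set, and restrict $A(z)$ to its range at a relative interior point. The program is now strictly feasible. By duality, $\ell_i=\operatorname{Tr}(Y_iA(z))+\gamma_i$ with $Y_i\succeq0$ and $\gamma_i\ge0$. ∎

### I.B. Selection Problems

A *selection problem* consists of $J\ge3$ finite lists $X_1,\dots,X_J$ with injective weights $w_j:X_j\to\mathbb Z\cap[-\bar w,\bar w]$, where $\bar w\ge1$. Its set of solutions, assumed non-empty, is

$$B=\Big\{\beta=(x_1,\dots,x_J):\ \sum_j w_j(x_j)=0\Big\}.$$

A tuple $S=(S_1,\dots,S_J)$ of subsets $S_j\subset X_j$ is *free* if $S_1\times\dots\times S_J$ contains no solution. For $0<\vartheta\le1$ define the non-negative matrix

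$$M_\vartheta(S,\beta)=\#\{j:x_j\notin S_j\}-\vartheta,\qquad S\text{ free},\ \beta\in B .$$

**Lemma I.2** There is an integer $C_J$, depending only on $J$, such that for every integer $f\ge C_J\bar w$ there are distinct integers $a_j(x)$, $x\in X_j$, with the following properties.

(i) Each lies between $0.95f/J$ and $1.05f/J$.

(ii) A multiset of them has sum $f$ if and only if it is $\{a_1(x_1),\dots,a_J(x_J)\}$ for a solution $(x_1,\dots,x_J)$.

Proof: Let $\alpha_j=100(J+1)^J+(J+1)^{j-1}$, $\alpha=\sum\alpha_j$ and $Q=\lfloor f/\alpha\rfloor$. Put $a_j(x)=\alpha_jQ+w_j(x)$, and add $f-\alpha Q$ when $j=1$. If $C_J$ is large, then (i) holds and $Q>(2J+1)(\bar w+\alpha)$. In particular the numbers are distinct.

By (i), a multiset with sum $f$ has fewer than $2J$ terms. If $k_j$ of them come from list $j$, the bound on $Q$ forces $\sum k_j\alpha_j=\alpha$. Division by $100(J+1)^J$ gives $\sum k_j=J$. Uniqueness of digits in base $J+1$ then gives $k_j=1$ for all $j$. For such a multiset the sum is $f+\sum w_j(x_j)$. ∎

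**Lemma I.3** Take $f$ and $a_j(x)$ as above. Let $\rho\ge1$ and $\Gamma=(J+1)\rho\le2n/f$. Let $u_0=f/n$, and let $U\subset G_n-\{0\}$ contain all the points $a_j(x)/n$. If $P(U,u_0)$ has a relaxation or a family of cuts of size at most $r$ that loses at most $\rho$, then

$$\operatorname{rk}M_\vartheta\le r+|U|+1\qquad\text{for }\vartheta=1/(\Gamma-J).$$

Proof: Given a free $S$, let $a_j(x)/n$ cost 1 if $x\in S_j$, and $\Gamma-J+1$ otherwise. Let all other points of $U$ cost $\Gamma$. Call these costs $c_S$.

We claim that $\operatorname{opt}(c_S)\ge\Gamma$. It suffices to consider solutions that use only the points $a_j(x)/n$. If the numerators add up to $f$, then (ii) and freeness give a cost of at least $\Gamma$. Otherwise they add up to more than $n$, so by (i) there are more than $2n/f\ge\Gamma$ terms.

Each $\beta\in B$ gives a solution $t_\beta$ of $P(U,u_0)$, and

$$c_S\cdot t_\beta-(J+1)=(\Gamma-J)M_\vartheta(S,\beta).$$

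For a relaxation, $c_S\cdot t-(J+1)$ is non-negative on $K$, and Lemma I.1 applies.

For a family, choose a member $\pi_S\le c_S/(J+1)$. The left side above equals

$$(J+1)(\pi_S\cdot t_\beta-1)+\big(c_S-(J+1)\pi_S\big)\cdot t_\beta .$$

The first matrix has semidefinite rank at most $r+1$, by Lemma I.1. The second is a sum of $|U|$ non-negative matrices of rank at most one. ∎

## II. A Lower Bound from Patterns

Suppose that $\operatorname{rk}M_\vartheta\le r$. Restrict a factorization to the range of the sum of its column factors, and change basis. This gives positive semidefinite matrices $A_S,P_\beta$ of order at most $r$ with

$$\operatorname{Tr}(A_SP_\beta)=\frac{M_\vartheta(S,\beta)}{|B|},\qquad\sum_{\beta\in B}P_\beta=\mathrm{Id}.\tag{1}$$

In particular $\operatorname{Tr}A_S\le J$. Also $\sum\operatorname{Tr}P_\beta\le r$, so

$$\|P_\beta\|\le2r/|B|\quad\text{for at least half of all }\beta\in B.\tag{2}$$

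A *pattern* consists of the following data:

- a finite set of *labels*, and a set $\Omega$ of $L$-tuples of distinct labels;
- disjoint sets $B_\omega\subset B$, $\omega\in\Omega$, whose union is a fraction $\mu>0$ of $B$;
- a finite set $V$ of *colors*, and a function $\varphi$ on $V^L$;
- a free tuple $S(s)$ for each coloring $s$ of the labels.

Writing $s_\omega\in V^L$ for the colors of $\omega$, we require

$$M_\vartheta(S(s),\beta)=\varphi(s_\omega)-\vartheta\qquad\text{for }\beta\in B_\omega .$$

Colors will always be independent and uniform. A real function $D$ on $V^L$ is a *$k$-density* if $\mathbb E[Dg^2]\ge0$ whenever $g$ is a sum of functions of at most $k$ coordinates each. It may take negative values.

**Theorem II.1** Let a factorization (1), a pattern and a positive integer $\ell$ be given. Suppose that

(a) some $k$-density satisfies $\mathbb ED\ge1$, $|D|\le\Lambda$ and $\mathbb E[D\varphi]\le\vartheta/2$;

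(b) $\|\sum_{\beta\in B_\omega}P_\beta\|\le\kappa\mu$ for every $\omega\in\Omega$;

(c) for every set $Y$ of at most $L\ell$ labels, at most $Z$ tuples in $\Omega$ have more than $k$ labels in $Y$.

Then

$$\vartheta\le4J\Lambda\Big(\frac{\log(r+1)}{\ell}+4\sqrt{Z\kappa}\Big).$$

Proof: Since $\vartheta\le1\le\Lambda$, we may assume $\log(r+1)\le\ell$. Put

$$\bar P_\omega=\frac1\mu\sum_{\beta\in B_\omega}P_\beta,\qquad N=\mathrm{Id}+\sum_\omega\bar P_\omega,$$

$$Q_\omega=N^{-1/2}\bar P_\omega N^{-1/2},\qquad A_s=\frac1{2J}N^{1/2}A_{S(s)}N^{1/2}.$$

Then $\sum Q_\omega\preceq\mathrm{Id}$ and $\|Q_\omega\|\le\kappa$. By (1), $\operatorname{Tr}A_s\le1$. Define

$$F(s)=\Lambda^{-1}\sum_\omega D(s_\omega)Q_\omega,\qquad G=\mathrm{Id}-F\succeq0 .$$

By (1) and (a),

$$\mathbb E\operatorname{Tr}(A_sF)=\frac{\mathbb E[D(\varphi-\vartheta)]}{2J\Lambda}\le-\frac{\vartheta}{4J\Lambda}.\tag{3}$$

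We show that $F$ is nearly positive semidefinite. For a random matrix write $|X|^2=\mathbb E\operatorname{Tr}(X^TX)$. Let $W=G^\ell$, and take its orthogonal (Hoeffding) decomposition $W=\sum_YW_Y$. Here $W_Y$ depends only on the colors of the labels in $Y$, and has mean zero in each of them. Since $W$ is a sum of functions of at most $L\ell$ colors, $W_Y=0$ for $|Y|>L\ell$.

For each $\omega$ write $Q_\omega^{1/2}W=X_\omega+X'_\omega$, where $X_\omega'$ collects the terms in which $Y$ contains more than $k$ labels of $\omega$. The two parts are orthogonal. By orthogonality and (c),

$$\sum_\omega|X'_\omega|^2\le Z\kappa|W|^2,\qquad\sum_\omega|Q_\omega^{1/2}W|^2\le|W|^2 .$$

When the colors outside $\omega$ are fixed, each entry of $X_\omega$ is a sum of functions of at most $k$ colors. Hence $\mathbb E[D(s_\omega)\operatorname{Tr}X_\omega^TX_\omega]\ge0$, and so

$$\Lambda^{-1}\mathbb E\big[D(s_\omega)\operatorname{Tr}(WQ_\omega W)\big]\ge-|X'_\omega|\,|2X_\omega+X'_\omega|\ge-2|X'_\omega|\,|Q^{1/2}_\omega W| .$$

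Summing over $\omega$ and using the Cauchy–Schwarz inequality gives $\mathbb E\operatorname{Tr}(FG^{2\ell})\ge-2\sqrt{Z\kappa}\;\mathbb E\operatorname{Tr}G^{2\ell}$.

Let $m_j$ be the mean of the $j$th power of a uniformly chosen eigenvalue of $G$. We have shown that $m_{2\ell+1}\le(1+2\sqrt{Z\kappa})m_{2\ell}$. Jensen's inequality gives $m_{2\ell+1}\ge m_{2\ell}^{1+1/(2\ell)}$. Therefore $m_{2\ell}\le(1+2\sqrt{Z\kappa})^{2\ell}$, and

$$\mathbb E\max\{1,\|G\|\}\le(1+r\,m_{2\ell})^{1/(2\ell)}\le(r+1)^{1/(2\ell)}(1+2\sqrt{Z\kappa})\le1+\frac{\log(r+1)}\ell+4\sqrt{Z\kappa}.$$

Finally, $\operatorname{Tr}(A_sF)\ge1-\max\{1,\|G\|\}$. Comparison with (3) proves the theorem. ∎

## III. The Master Problem $P(G_n,u_0)$

### III.A. The Main Theorem

**Theorem III.1** Let $0<\varepsilon<1$ and $\delta=\varepsilon/10^7$, and let $n$ be sufficiently large in terms of $\varepsilon$. Let $u_0\in G_n$ have order $q\ge2$. Then every relaxation and every family of cuts for $P(G_n,u_0)$ of size at most $n^{2-\varepsilon}$ loses more than $\min\{n^\delta,q/2\}$.

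The *triple problem of order $m$* is the selection problem with three lists $\{0,\dots,m\}$ and weights $x_1$, $x_2$, $x_3-m$. Its solutions are the triples with $x_1+x_2+x_3=m$. We deduce Theorem III.1 from the following bound, which is proved in III.C.

**Theorem III.2** Let $0<\varepsilon<1$, and let $m$ be sufficiently large in terms of $\varepsilon$. If $m^{-\varepsilon/10^6}\le\vartheta\le1$, then the triple problem of order $m$ has $\operatorname{rk}M_\vartheta>m^{2-\varepsilon}$.

Proof of Theorem III.1: Suppose that the loss is at most $\rho=\min\{n^\delta,q/2\}$. The least prime not dividing $q$ is $O(\log n)$. Let $j\ge1$ be its largest power not exceeding $q/(2\rho)$. The automorphisms of $G_n$ are transitive on the elements of order $q$, so we may assume $u_0=j/q$. Then $f=jn/q$ satisfies $n^{1-\delta-o(1)}\le f\le n/(2\rho)$.

Take $m=\lfloor f/C_3\rfloor$, so that $m\ge n^{1-2\delta}$ for large $n$. Lemma I.3 gives

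$$\operatorname{rk}M_\vartheta\le2n^{2-\varepsilon}\le m^{2-\varepsilon/2},\qquad\vartheta=\frac1{4\rho-3}\ge m^{-5\delta}.$$

This contradicts Theorem III.2 with $\varepsilon/2$ in place of $\varepsilon$. ∎

The mixed problem $P^+_-(U,u_0)$ of [11] has the constraint $\sum u\,t(u)+s^+-s^-\equiv u_0\pmod 1$, with real $s^+,s^-\ge0$.

**Corollary III.3** Each of the following sets requires size at least $n^{2-o(1)}$:

- the cone of subadditive functions on $G_n$ that vanish at 0;
- for any $u_0\in G_n-\{0\}$, the master polyhedron and its polytope of minimal valid inequalities;
- for any $u_0\in I-\{0\}$, the convex hull of the solutions of $P^+_-(G_n,u_0)$.

Proof: The master polyhedron is a relaxation that loses at most 1. Every valid inequality is dominated by a minimal one, and the minimal ones are subadditive with $\pi(u_0)=1$ [11]. So the polytope, and the section $\pi(u_0)=1$ of the cone, are families that lose at most 1.

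In the mixed problem, let $g$ be the grid point at or just below $u_0$. If $g\neq0$, the face $s^-=0$, $s^+=u_0-g$ is the master polyhedron for $g$. If $g=0$, use the grid point above $u_0$ and exchange the roles of $s^+$ and $s^-$. ∎

Theorem III.1 also applies directly to tables of small groups. Multiply the row by $k$ fixed integers, apply to each multiple a function interpolated from a subadditive function on $G_N$, and take normalized sums. The resulting family has size $O(kN^2)$. For $u_0$ of order $n$, it loses more than $n^\delta$ unless $kN^2=\Omega(n^{2-\varepsilon})$.

### III.B. Four Lemmas

Put $\gamma=1/400$. The first lemma is a decimal form of an example of Cohn, Kleinberg, Szegedy and Umans [6, Proposition 5.2].

**Lemma III.4** For every sufficiently large power $N$ of 1000 there are sets $U_1,U_2,U_3\subset\{0,\dots,N-1\}$ for which

$$C=\{(u_1,u_2,u_3)\in U_1\times U_2\times U_3:\ u_1+u_2+u_3=N-1\}$$

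has at least $N^{1+\gamma}$ elements. Moreover, each triple in $C$ has three labels $\lambda_1,\lambda_2,\lambda_3$, taken from three disjoint sets. The labels together determine the triple, and for $i\ne j$ the label $\lambda_j$ is a function of $u_i$ alone.

Proof: Read indices and digit positions modulo 3. An *$i$-block of type $t\in\{0,1\}$* is a string of three decimal digits, with 0 in position $i+t$ and digits from $\{1,\dots,8\}$ in the other two positions.

Suppose that a 1-block, a 2-block and a 3-block add to 999 without carries, as in $035+204+760$. No position can contain two zeros, so the three blocks have the same type $t$. In position $j+t$, blocks $j+1$ and $j+2$ have digits $d_j$ and $9-d_j$. Thus there are $2\cdot8^3=1024$ such triples of blocks. Give each the labels $(j,t,d_j)$, $j=1,2,3$. The $j$th label can be read from either block other than the $j$th.

Let $N=1000^e$. Concatenating $e$ triples of blocks gives $1024^e$ triples of integers. At least $1024^e/(27e+1)^2\ge N^{1+\gamma}$ of them have the same digit sums $(\sigma_1,\sigma_2,\sigma_3)$, and $\sigma_1+\sigma_2+\sigma_3=27e$. Let $U_i$ consist of the $i$th members of these triples.

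Each carry lowers a digit sum by 9, and $N-1$ has digit sum $27e$. So every triple in $C$ adds without carries. Its labels are the sequences of the labels of its blocks. ∎

**Lemma III.5** For $0<\eta<1$ there are a triangle-free graph with vertex set $V$ and a 2-density $D$ on $V^3$ such that

$$\mathbb ED=1,\qquad|D|=O(\eta^{-4}),\qquad\mathbb E[D\varphi]\le3\eta .$$

Here $\varphi(a,b,c)$ counts the non-adjacent pairs among $ab$, $bc$, $ac$.

Proof: For each $j>1$ not divisible by 3, Alon [2] constructs a triangle-free regular graph with $2^{3j}$ vertices and degree $2^{j-1}(2^{j-1}-1)$, whose other eigenvalues are $O(2^j)$ in absolute value. Let $\sigma$ be the degree divided by $|V|$. Let $\lambda$ be the largest absolute value of the other eigenvalues, divided by the degree. We can choose $j$ so that $\lambda\le\eta\sqrt\sigma/12$ and $\sigma=\Omega(\eta^2)$.

Put $w_{ab}=\eta+(1-\eta)/\sigma$ if $a,b$ are adjacent, and $w_{ab}=\eta$ otherwise. Put $f_{ab}=w_{ab}-1$ and $\psi_{ab}=\mathbb E_cf_{ac}f_{bc}$. Then $\eta\le w\le1/\sigma$, and the rows of $f$ and $\psi$ have mean zero. As kernels on $L^2(V)$, $f$ and $\psi$ have norms at most $\lambda$ and $\lambda^2$. Each row of $\psi$ has $L^2$ norm at most $\lambda/\sqrt\sigma$. Define

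$$D=1+(f-\psi)_{ab}+(f-\psi)_{bc}+(f-\psi)_{ac}+f_{ab}f_{bc}+f_{ab}f_{ac}+f_{ac}f_{bc}.$$

Then $|D|\le10/\sigma^2$ and $\mathbb E_cD=w_{ab}$, and likewise for the other two pairs. This gives the three displayed properties.

It remains to show that $D$ is a 2-density. Let $g=g_1(a,b)+g_2(b,c)+g_3(a,c)$, and put $n_i^2=\mathbb E[wg_i^2]=\mathbb E[Dg_i^2]$. Among all such representations of $g$, take one that minimizes $\sum n_i^2$. A function of $b$ can be moved from $g_1$ to $g_2$, so minimality gives

$$\mathbb E_a[w_{ab}g_1]=\mathbb E_c[w_{bc}g_2]\quad\text{for every }b.$$

Hence $\mathbb E[w_{ab}w_{bc}g_1g_2]\ge0$. Now

$$D-w_{ab}w_{bc}=f_{ac}w_{ab}+f_{ac}w_{bc}-f_{ac}-\psi_{ac}-\psi_{ab}-\psi_{bc}.$$

Each of these six terms contributes at most $\lambda n_1n_2/(\eta\sqrt\sigma)$ in absolute value to $\mathbb E[Dg_1g_2]$. To see this, fix $b$, and use the kernel norms for the first four terms and the row norms for the last two. Then average over $b$, using $\mathbb Eg_i^2\le n_i^2/\eta$ and $\mathbb E(wg_i)^2\le n_i^2/\sigma$.

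Thus $\mathbb E[Dg_1g_2]\ge-n_1n_2/2$, and the same holds for the other pairs. Therefore $\mathbb E[Dg^2]\ge\sum n_i^2-\sum_{i<j}n_in_j\ge0$. ∎

The next lemma is a matrix form of min-entropy splitting (compare [8]).

**Lemma III.6** Let $P_{xy}\succeq0$, $\sum P_{xy}\preceq\mathrm{Id}$ and $\|P_{xy}\|\le\tau$. Then there are positive semidefinite matrices $Q_x,Q'_y$ of norm at most $\sqrt\tau$, with $\sum Q_x\preceq\mathrm{Id}$ and $\sum Q'_y\preceq\mathrm{Id}$, such that for all sets $X,Y$

$$\sum_{x\in X,\,y\in Y}P_{xy}\preceq2\sum_{x\in X}Q_x+2\sum_{y\in Y}Q'_y .$$

Proof: Let $P_x=\sum_yP_{xy}$, and let $\Pi_x$ project onto the eigenspaces of $P_x$ with eigenvalue at least $\sqrt\tau$. Put $\Pi_x^\perp=\mathrm{Id}-\Pi_x$ and

$$Q_x=\Pi_x^\perp P_x\Pi_x^\perp,\qquad Q_y'=\sum_x\Pi_xP_{xy}\Pi_x .$$

The bounds on the two sums and on $\|Q_x\|$ are immediate. Also $Q'_y\preceq\tau\sum\Pi_x\preceq\sqrt\tau\sum P_x\preceq\sqrt\tau\,\mathrm{Id}$. The last assertion follows from $P_{xy}\preceq2\Pi_x^\perp P_{xy}\Pi_x^\perp+2\Pi_xP_{xy}\Pi_x$. ∎

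**Lemma III.7** Let $b\ge2$ be a power of 2, and let $0<\zeta<1$. Let $Q_x\succeq0$ have order at most $r$, with $\sum Q_x\preceq\mathrm{Id}$ and $\|Q_x\|\le\zeta^{2b}$. For $l=1,\dots,b$ let $(e_{lx})_x$ be pairwise independent 0–1 variables of mean $\zeta$, and let these $b$ families be independent. Then

$$\mathbb E\Big\|\sum_xe_{1x}\cdots e_{bx}Q_x\Big\|^b\le2^b\,r\,(2\zeta)^{b^2}.$$

Proof: Let $R_l=\zeta^l\,\mathrm{Id}+\sum_xe_{1x}\cdots e_{lx}Q_x$. Condition on the first $l-1$ families, and write $R=R_{l-1}$ and $E=R_l-\zeta R$. Then $-R\preceq E\preceq R$, and pairwise independence gives $\mathbb E\,E^2\preceq\zeta^{2b}R$.

Let $K=R^{-1/2}ER^{-1/2}$, so that $\|K\|\le1$. Since $R^{-1}\preceq\zeta^{-b}\,\mathrm{Id}$, we have $\mathbb EK^2\preceq\zeta^b\,\mathrm{Id}$.

We use the inequality $\operatorname{Tr}(KR)^b\le\operatorname{Tr}(K^bR^b)$, which holds for symmetric matrices when $b$ is a power of 2 [18]. It gives

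$$\mathbb E\operatorname{Tr}E^b=\mathbb E\operatorname{Tr}(KR)^b\le\mathbb E\operatorname{Tr}(K^2R^b)\le\zeta^b\operatorname{Tr}R^b .$$

By the triangle inequality for the norm $(\mathbb E\operatorname{Tr}X^b)^{1/b}$ on symmetric random matrices, $\mathbb E\operatorname{Tr}R_l^b\le(2\zeta)^b\operatorname{Tr}R^b$. Apply this $b$ times, starting from $R_0\preceq2\,\mathrm{Id}$. ∎

### III.C. Proof of Theorem III.2

Suppose that $\operatorname{rk}M_\vartheta\le r\le m^{2-\varepsilon}$, and take a factorization II(1). Since $|B|\ge m^2/2$, II(2) gives a set $B'$, containing at least half of $B$, on which $\|P_\beta\|\le\tau=4m^{-\varepsilon}$.

Fix a power of two $b\ge30/(\gamma\varepsilon)$. Let $N$ be the largest power of 1000 with $N^b\le m^{\varepsilon/5}$, so that $N^b=\Theta(m^{\varepsilon/5})$. Implied constants may depend on $\varepsilon$. Take $U_i$ and $C$ from Lemma III.4.

*The hash functions.* We use almost linear hashing, as is done for the 3SUM problem [3]. Choose a prime $p$ with $m<p\le2m$. Put $w=\lfloor p/(9N)\rfloor$ and $\zeta=w/p$, so that $1/(10N)\le\zeta\le1/(9N)$. Choose $\theta,\phi_1,\phi_2$ independently and uniformly modulo $p$, and define $\phi_3$ by

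$$\theta m+\phi_1+\phi_2+\phi_3\equiv3w(N-1)+w-1\pmod p .$$

Put $h_i(x)=u$ if the residue of $\theta x+\phi_i$ is $3wu+e$ with $0\le u<N$ and $0\le e<w$. Otherwise leave $h_i(x)$ undefined. These functions have three properties.

(A) If $(x_1,x_2,x_3)\in B$ and all the values $u_i=h_i(x_i)$ are defined, then $u_1+u_2+u_3=N-1$. Indeed, the three residues add to less than $p$. So $3w\sum u_i+\sum e_i=3w(N-1)+w-1$ holds in the integers, and $0\le\sum e_i<3w$.

(B) A given $\beta\in B$ is mapped to a given triple of $C$ with probability at least $\zeta^2/2\ge1/(200N^2)$. Indeed, the first two residues are independent and uniform, and every pair with $e_1+e_2\le w-1$ succeeds.

(C) For $i\in\{1,2\}$ and fixed $u$, the events $h_i(x)=u$ are pairwise independent and have probability $\zeta$.

Repeat the construction independently $b$ times, and now let $h_i(x)$ denote the vector of the $b$ values. For $\omega\in C^b$, let $B_\omega$ be the set of $\beta\in B'$ mapped to $\omega$. Let $\mu$ be the fraction of $B$ covered by these sets.

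*A good choice of hash functions.* By (B),

$$\mathbb E\mu\ge\mu_0:=\tfrac12\,200^{-b}N^{-b+\gamma b}.$$

Since $\mu\le1$, we have $\mu\ge\mu_0/2$ with probability at least $\mu_0/2$. For large $m$ this is at least $N^{-b}$.

Apply Lemma III.6 to the matrices $P_\beta$, $\beta\in B'$, indexed by $(x_1,x_2)$. For large $m$ we have $\sqrt\tau\le\zeta^{2b}$, because $\zeta^{2b}=\Theta(m^{-2\varepsilon/5})$. By (C), Lemma III.7 applies to each of the $2N^b$ sums

$$\sum_{h_1(x)=u}Q_x,\qquad\sum_{h_2(y)=u}Q'_y,\qquad u\in\{0,\dots,N-1\}^b .$$

The $b$th moment of the norm of each sum is at most $rN^{-b^2}$. By Markov's inequality, the probability that any of them has norm above $N^{-b+\gamma b/2}$ is at most $2m^2N^{b-\gamma b^2/2}$. This is less than $N^{-b}$ for large $m$, because $\gamma b/2-2>10/\varepsilon$.

So we can fix hash functions for which $\mu\ge\mu_0/2$ and all these norms are at most $N^{-b+\gamma b/2}$. Lemma III.6 then gives

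$$\Big\|\sum_{\beta\in B_\omega}P_\beta\Big\|\le4N^{-b+\gamma b/2}\le\kappa\mu,\qquad\kappa=O(N^{-\gamma b/2})=O(m^{-\gamma\varepsilon/10}).$$

*The pattern.* Give $\omega\in C^b$ the three labels obtained by listing the labels of its $b$ components, and identify $\omega$ with this triple of labels. Take the graph and the density of Lemma III.5 with $\eta=\vartheta/6$. The colors are the vertices of the graph.

For a coloring $s$, put $x\in S_i(s)$ when $h_i(x)$ is defined, lies in $U_i^b$, and determines two labels with adjacent colors.

The tuple $S(s)$ is free. Indeed, by (A), a solution inside it would be mapped into $C^b$, and the colors of its three labels would form a triangle. For $\beta\in B_\omega$, the number of indices $i$ with $x_i\notin S_i(s)$ is $\varphi(s_\omega)$. We therefore have a pattern with $L=3$.

Apply Theorem II.1 with $k=2$ and $\Lambda=O(\vartheta^{-4})$. A set of $3\ell$ labels contains at most $Z=\ell^3$ triples of the pattern. With $\ell=\lceil m^{\gamma\varepsilon/50}\rceil$ we obtain

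$$\vartheta^5=O\big(m^{-\gamma\varepsilon/50}\log m\big),\qquad\text{so}\qquad\vartheta=O\big(m^{-\varepsilon/10^5}\log m\big).$$

For large $m$ this contradicts $\vartheta\ge m^{-\varepsilon/10^6}$. ∎

## IV. Problems with Few Columns

A tableau usually has far fewer columns than its group has elements. The order of the group remains an obstacle in this case.

**Theorem IV.1** For $0<\varepsilon\le\frac12$ there is $\delta>0$ with the following property. For all large $n$ and every $u_0\in G_n$ of order $n$, there is a feasible problem $P(U,u_0)$ with $U\subset G_n-\{0\}$ and $|U|\le n^\varepsilon$, for which every relaxation and every family of cuts of size at most $n^{1-\varepsilon}$ loses more than $n^\delta$.

We need a $k$-density with $k$ close to $L$, for constraints that involve few coordinates. It is a damped version of the construction of Grigoriev [13] and Schoenebeck [17] for parity equations. The additional point is to keep it positive on functions of nearly all the coordinates.

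**Lemma IV.2** For $0<\alpha<1$ there is an integer $p\ge2$, and for each $L\ge2$ a constant $C$, such that the following holds for every $0<\eta<1$. There are a finite set $V$ and, for each $T\in\{1,\dots,L\}^p$, a constraint on $V^L$ involving only the coordinates listed in $T$. No point satisfies all the constraints. If $\varphi$ counts the violated constraints, then some $\lfloor(1-\alpha)L\rfloor$-density satisfies

$$\mathbb ED\ge1,\qquad|D|\le C\eta^{-C},\qquad\mathbb E[D\varphi]\le\eta .$$

Proof: Let $H$ be the binary entropy. Put $K=\lceil2/\alpha\rceil$ and $\zeta=K^{-2}$. Choose $0<\sigma<\frac12$ with $H(\sigma)\le\zeta/8$. Choose $p$ so large that $\nu=(1-\zeta/2)^p$ is below $\frac12$ and $H(\nu)\le\sigma/(60K)$.

Let $J=L^p$, let $d$ be a large multiple of $J$, and put $V=\mathbb F_2^d$ and $N=2Ld$. Call the $L$ coordinates of $V^L$ *blocks*. For each $T$ take $N/J$ independent random equations $e_i\cdot s=b_i$. Here $b_i$ is a uniform bit, and $e_i$ is uniform on the blocks in $T$ and zero on the others. For a set $y$ of equations let $e(y)=\sum_{i\in y}e_i$. This vector is uniform on the blocks covered by the tuples of $y$.

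For large $d$ there is a choice of equations with the following properties.

(a) *Every $s$ violates more than $N/10$ equations.* The probability of failure is at most $2^{Ld+(H(0.1)-1)N}$, which tends to 0.

(b) *If $0<|y|\le\sigma N$, then $e(y)\ne0$.* A set covering $u$ blocks fails with probability $2^{-ud}$. For $u\le L/4$ there are at most $2^{L+(u/L)^pN}\le2^{L+ud/2}$ such sets. For $u>L/4$ there are at most $2^{H(\sigma)N}\le2^{Ld/16}$.

(c) *If $|y|\le\sigma N$ and $e(y)$ vanishes on at least $\zeta L$ blocks, then $|y|\le\nu N$.* A set with $|y|>\nu N$ leaves fewer than $\zeta L/2$ blocks uncovered. It therefore fails with probability at most $2^{L-\zeta Ld/2}$, and there are at most $2^{\zeta Ld/4}$ sets to consider.

Constraint $T$ says that at most a tenth of its equations are violated. By (a), no point satisfies all the constraints. Put $R=\sigma N/3$, $\chi_i(s)=(-1)^{e_i\cdot s+b_i}$ and

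$$D_0=\sum_{|y|\le R}0.9^{|y|}\prod_{i\in y}\chi_i .$$

By (b), $\mathbb E[D_0\prod_{i\in y}\chi_i]=0.9^{|y|}$ for $|y|\le R$. Also $N/J\le\nu N\le R$. Hence, under the signed weight $D_0$, the equations of any one constraint are violated independently with probability $0.05$. Hoeffding's inequality gives $\mathbb E[D_0\varphi]\le Je^{-N/(200J)}$.

A sum of functions of at most $(1-\alpha)L$ blocks has its Fourier support in the set $\Theta$ of vectors that vanish on at least $\alpha L$ blocks. Define the distance between $\theta$ and $\theta'$ as the least $|y|$ with $e(y)=\theta+\theta'$, or $\infty$ if there is no such $y$.

Let $X$ be the matrix of the form $g\mapsto\mathbb E[D_0g^2]$ in the Fourier basis indexed by $\Theta$. Its entry at $(\theta,\theta')$ is zero if the distance exceeds $R$. Otherwise it is $0.9^{|y|}\prod_{i\in y}(-1)^{b_i}$, where $y$ is the set that realizes the distance. This set is unique by (b).

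Among any $K$ vectors of $\Theta$, two have at least $\zeta L$ zero blocks in common, since otherwise the zero blocks would cover more than $K\alpha L-\binom K2\zeta L>L$ places. With (c) this gives:

(∗) Among any $K$ points of $\Theta$ at pairwise distances at most $\sigma N$, two are at distance at most $\nu N$.

So each ball of radius $R$ in $\Theta$ is covered by $K$ balls of radius $\nu N$, and has at most $K2^{H(\nu)N}$ points.

Join two points of $\Theta$ if their distance is at most $R'=R/(2K)$, and note that $R'\ge\nu N$. Each connected component has diameter at most $R$. Otherwise some point of it would have other points at distances in $(2iR',(2i+1)R']$ for each $i=0,\dots,K-1$, contrary to (∗).

In one component fix $\theta_0$, and let $y_\theta$ realize the distance from $\theta_0$ to $\theta$. By (b), the distance from $\theta$ to $\theta'$ is realized by the symmetric difference $y_\theta\triangle y_{\theta'}$. So, after conjugation by a diagonal matrix of signs, this diagonal block of $X$ is $(0.9^{|y_\theta\triangle y_{\theta'}|})$. That is a principal submatrix of a tensor power of $\begin{pmatrix}1&0.9\\0.9&1\end{pmatrix}$, and it is positive semidefinite.

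The entries of $X$ outside these diagonal blocks have absolute row sums at most

$$\xi=K2^{H(\nu)N}\,0.9^{R'},$$

which is exponentially small in $N$ by the choice of $p$. Thus $X\succeq-\xi\,\mathrm{Id}$, and $D=D_0+\xi$ is a $\lfloor(1-\alpha)L\rfloor$-density. We have $\mathbb ED\ge1$, $|D|\le2^N+\xi$ and $\mathbb E[D\varphi]\le J(e^{-N/(200J)}+\xi)$. A suitable $d=O(\log(2/\eta))$ completes the proof. ∎

Proof of Theorem IV.1: Take $\alpha=\varepsilon/4$, take $p$ from Lemma IV.2, and fix $L>p/\varepsilon$. Put $J=L^p$ and $v=\lfloor n^{(1-\alpha)/L}\rfloor$.

We tie the lists together with an average-free set, as in [1]. Behrend's construction [4] gives distinct positive integers $z(1),\dots,z(v)$, bounded by $\bar z=v^{1+o(1)}$, with this property: a sum of $j\le J$ of them, repetitions allowed, equals $j\,z(x)$ only if every term is $z(x)$.

For each $T\in\{1,\dots,L\}^p$, let the list $X_T$ consist of the assignments of values $x_i\in\{1,\dots,v\}$ to the distinct indices $i$ in $T$. Put $Q=2J\bar z+1$. Let $n_i$ be the number of tuples other than $(i,\dots,i)$ that contain $i$. Define

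$$w_T(x)=-n_iz(x_i)Q^{i-1}\ \text{ if }T=(i,\dots,i),\qquad w_T(x)=\sum_{i\in T}z(x_i)Q^{i-1}\ \text{ otherwise}.$$

These weights are injective and bounded by $\bar w=Q^L=n^{1-\alpha+o(1)}$. A total weight is zero exactly when the coefficient of each $Q^{i-1}$ is zero, that is, when all the lists agree on every $x_i$. So $B$ can be identified with $\{1,\dots,v\}^L$.

Choose $f\ge C_J\bar w$ prime to $n$, with $f=n^{1-\alpha+o(1)}$. A power of the least prime not dividing $n$ will do. After an automorphism of $G_n$ we may assume $u_0=f/n$. Let $U$ consist of the points $a_T(x)/n$ of Lemma I.2. Then $|U|\le Jv^p\le n^\varepsilon$.

Suppose that some relaxation or family of size at most $n^{1-\varepsilon}$ loses at most $n^\delta$, where $\delta<\alpha$. Lemma I.3 gives $\operatorname{rk}M_\vartheta\le r\le3n^{1-\varepsilon}$ for some $\vartheta\ge n^{-\delta}/(J+1)$.

Take as labels the pairs $(i,x_i)$, so that each solution is an $L$-tuple of labels. Let $\Omega$ consist of the solutions satisfying the bound in II(2), and let $B_\omega=\{\omega\}$. Then $\mu\ge\frac12$, and we may take $\kappa=4r/v^L$.

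Apply Lemma IV.2 with $\eta=\vartheta/2$. Let $S_T(s)$ consist of the assignments whose labels have colors satisfying constraint $T$. The tuple $S(s)$ is free because the constraints are inconsistent, and we have a pattern.

With $k=\lfloor(1-\alpha)L\rfloor$, condition (c) of Theorem II.1 holds with $Z=(2L\ell)^Lv^{\alpha L}$. Hence $Z\kappa=O(\ell^Ln^{-\varepsilon/2})$. For $\ell=\lceil n^{\varepsilon/(4L)}\rceil$, Theorem II.1 gives

$$\vartheta^{C+1}=O\big(n^{-\varepsilon/(4L)}\log n\big).$$

This is false for large $n$ when $\delta<\varepsilon/(4L(C+1))$. ∎

## V. Interpolation on $I$

Fix $0<u_0\le\frac12$; the other case follows by reflection. Let $\langle u\rangle$ be the distance from $u$ to the nearest integer. Let $\mathcal S$ be the set of subadditive functions $\pi:I\to\mathbb R_+$ with

$$\pi(u_0)\ge1,\qquad\pi(u)\le2\langle u\rangle/u_0\quad\text{for all }u\in I .$$

These give valid inequalities for $P^+_-(I,u_0)$ with coefficients $\pi^+=\pi^-=2/u_0$ on the continuous variables.

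A family $\mathcal F\subset\mathbb R^I$ of valid inequalities for $P(I,u_0)$ has *accuracy $a$* if for every $\pi\in\mathcal S$ some $\pi'\in\mathcal F$ satisfies $\pi'\le\pi+a$ on $I$.

**Theorem V.1** As $a\to0$ with $u_0$ fixed, the least size of a family of accuracy $a$ is $a^{-2+o(1)}$. Linear interpolation from a grid attains size $O(a^{-2})$.

Proof: The linear interpolant of a subadditive function on $G_N$ is subadditive on $I$ [11, Theorem III.1]. The interpolants with value at least 1 at $u_0$ therefore form a family of valid inequalities of size $O(N^2)$. Each $\pi\in\mathcal S$ has Lipschitz constant at most $2/u_0$. Its interpolant, multiplied by $1+O(1/N)$, belongs to the family and exceeds $\pi$ by $O(1/N)$. This proves the upper bound.

Now let $\mathcal F$ have size at most $r$ and accuracy $a$. Put $m=\lfloor1/(6C_3a)\rfloor$, $f=C_3m$ and $\xi=1/f$, so that $a\le\xi/6$. Apply Lemma I.2 to the triple problem of order $m$, and consider the points $u_j(x)=u_0a_j(x)/f$ of $I$.

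For a free $S$, give $u_j(x)$ the cost $c_j(x)=(1-\xi)/3$ if $x\in S_j$, and $c_j(x)=(1+2\xi)/3$ otherwise. Let $\pi(u)$ be the infimum, over finite multisets of these points, of

$$(\text{cost of the multiset})+\frac2{u_0}\big\langle u-\text{sum of the multiset}\big\rangle .$$

Then $\pi$ is subadditive, $\pi(u)\le2\langle u\rangle/u_0$, and $\pi(u_j(x))\le c_j(x)$.

To check that $\pi(u_0)\ge1$, consider a multiset of $i$ points whose numbers $a_j(x)$ add to $A$. If $i\ge4$, its cost is at least 1. If $i\le3$, the second term above is $2|A-f|/f$, and there are three cases.

- If $i\le2$, the total is at least $i(1-\xi)/3+2(1-0.35i)\ge1$.
- If $i=3$ and $A\ne f$, the total is at least $1-\xi+2\xi$.
- If $i=3$ and $A=f$, freeness makes the cost at least 1.

Hence $\pi\in\mathcal S$, and we can choose $\pi_S\in\mathcal F$ with $\pi_S\le\pi+\xi/6$. For $\beta=(x_1,x_2,x_3)\in B$,

$$\xi M_{1/2}(S,\beta)=\Big(\sum_j\pi_S(u_j(x_j))-1\Big)+\sum_j\Big(c_j(x_j)+\frac\xi6-\pi_S(u_j(x_j))\Big).$$

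The three points $u_j(x_j)$ add to $u_0$, so Lemma I.1 bounds the semidefinite rank of the first matrix by $r+1$. The second is a sum of $3(m+1)$ non-negative matrices of rank at most one. By Theorem III.2, $r+3m+4>m^{2-\varepsilon}$ for each fixed $0<\varepsilon<1$ and all small $a$. Since $m=\Theta(1/a)$, the theorem follows. ∎
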